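# Near-optimal operator splitting for compressible solutions, with application to feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many resolvent evaluations and applications of the linear coupling $L$ are needed to solve a system of monotone inclusions in separable Hilbert spaces. Accuracy is measured by the gap over a primal set $X$ and a dual set $U$. These may be any bounded closed convex sets that are solid, that is, stable under decreasing the moduli of coordinates. For deterministic methods, and up to one logarithmic factor in the number of operations, we prove that the best worst-case gap after $n$ operations is $s_{n+1}\sigma_n(X)\sigma_n(U)/n$. Here $s_j$ is a prescribed bound on the $j$-th singular value of $L$, and $\sigma_n$ is the error of best $n$-term approximation. For $\ell_p$ balls with $1\le p\le2$ and power-law singular values, no logarithm is lost. We also obtain residual bounds that are optimal up to two logarithmic factors. For tree-guided rare feature selection with nonnegative data and an $\ell_1$ bound on a minimizer, the objective error after $N$ iterations is $O(N^{-2})$, even with a nonsmooth loss. The auxiliary work of computing centers of gravity is not counted.

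**Keywords:** monotone inclusion; splitting method; rate of convergence; nonlinear approximation; feature selection

**Mathematics Subject Classification:** 47H05, 65K05, 90C25, 90C60

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_\nu,\mathcal G_1,\mathcal G_2$ be real separable Hilbert spaces. We are concerned with the system

$$0\in \bar A_i(x_i)+R_i^*A\Big(\sum_jR_jx_j-r\Big)+Q_i^*B\Big(\sum_jQ_jx_j-q\Big),\qquad i=1,\dots,\nu, \tag{1.1}$$

where $\bar A_i,A,B$ are maximally monotone and $R_i,Q_i$ are bounded and linear. Put $\mathcal H=\bigoplus_i\mathcal H_i$, $\mathcal G=\mathcal G_1\oplus\mathcal G_2$ and $Lx=(\sum_iR_ix_i,\sum_iQ_ix_i)$. The primal-dual solutions of (1.1) are the zeros of the characteristic operator

$$T=M+S,\qquad M(x,u)=M_1x\times M_2u,\qquad S(x,u)=(L^*u,-Lx), \tag{1.2}$$

where $M_1=\operatorname{diag}(\bar A_i)$ and $M_2=\operatorname{diag}(A^{-1},B^{-1})+(r,q)$.

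Dong and Li [1] proved weak convergence of a splitting method for (1.1), applied it to rare feature selection [2, 3], and asked about its rate of convergence. Their application has two special properties. The desired solution is sparse, and the coupling sums nonnegative counts along a tree, which forces its singular values to decay. We ask how fast *any* method built from the same operations can be under such information.

Primal-dual splitting attains a gap of order $1/N$ after $N$ iterations [4]. This is optimal if only $\|L\|$ and Euclidean bounds on a solution are given [5, 6], and the same order is optimal for fixed-point residuals [7]. Spectral decay is known to help for quadratic problems [8]. Karmarkar, O'Carroll and Sidford [9] solve composite games over Euclidean balls with $O(\varepsilon^{-p/(p+1)})$ matrix-vector products when $L$ has unit Schatten $p$-norm and the composite term is explicitly known. They also obtain $\tilde O(\varepsilon^{-2/3})$ products for bilinear games in which a player ranges over a simplex [10].

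Guzmán [11] asked whether a feasible set smaller than the Euclidean ball can improve the rates of convex minimization. A preprint [12], quoted here from memory and not used below, gives a positive answer up to logarithms for Lipschitz functions on $\ell_p$ balls.

Our main result describes the joint effect of the coupling, the primal set and the dual set. Fix orthonormal bases of $\mathcal H$ and $\mathcal G$. A set $X$ is *solid* if $x\in X$ and $|y_i|\le|x_i|$ for all $i$ imply $y\in X$. Boxes and the balls of weighted $\ell_p$ norms, sorted $\ell_1$ norms and overlapping group norms are solid. Define

$$\sigma_n(X)=\sup_{x\in X}\ \inf\{\|x-y\|:\ y\text{ has at most }n\text{ nonzero coordinates}\}.$$

Let $X\subset\mathcal H$ and $U\subset\mathcal G$ be closed, convex and solid, with finite radii $D_1,D_2$. Suppose that the singular values of $L$ are bounded by a given sequence $s_1\ge s_2\ge\cdots$. Set

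$$E_n=\frac{s_{n+1}\,\sigma_n(X)\,\sigma_n(U)}{n},\qquad n(\varepsilon)=\min\{n\ge1:E_n\le\varepsilon\}. \tag{1.3}$$

A *round* is one application of $S$ followed by one evaluation of each resolvent. Let $\mathcal N(\varepsilon)$ be the least number of rounds in which a deterministic method can guarantee a gap of at most $\varepsilon$ over $X\times U$. We prove that, with an absolute constant $C$,

$$\frac{n(\varepsilon)-24}{48}\ \le\ \mathcal N(\varepsilon)\ \le\ C\,n(\varepsilon)\ln\Big(2+\frac{s_1D_1D_2}{\varepsilon}\Big). \tag{1.4}$$

Thus the three kinds of compressibility multiply, and the dimension plays no role. The upper bound allows arbitrary maximally monotone operators known only through their resolvents. The lower bound already holds for linear equations. In the following cases, in infinite dimensions, the rates are exact up to constants.

| $X$ | $U$ | $s_j$ | Optimal gap after $N$ rounds |
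|---|---|---|---|
| $\ell_2$ ball | $\ell_2$ ball | $1$ | $N^{-1}$ (classical) |
| $\ell_1$ ball | $\ell_2$ ball | $1$ | $N^{-3/2}$ |
| $\ell_1$ ball | $\ell_1$ ball | $1$ | $N^{-2}$ |
| $\ell_1$ ball | $\ell_2$ ball | $j^{-1/2}$ | $N^{-2}$ |

As in [1] and in projective splitting [13], each iteration uses the resolvents to produce a half-space containing the solutions. We obtain it from the prediction step of [14]. We then move to a center of gravity, following Levin and Newman [15, 16], and form the output from an accuracy certificate [17]. Cutting planes generated by resolvents also appear in [18], with dimension-dependent bounds. The key here is to take the center of gravity with respect to a product of logistic distributions. This measure is log-concave, has bounded covariance, and is little affected by a compressible translation.

Section 2 collects the tools, and Section 3 states the method. Section 4 proves the gap bounds. Section 5 gives a variant with small residuals, and Section 6 proves the lower bounds. Section 7 treats rare feature selection, and Section 8 closes with open questions.

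## 2. Preliminaries

This section fixes the accuracy measure and records four lemmas. We write $s_j(L)=\inf\{\|L-L'\|:\operatorname{rank}L'<j\}$ and $\ln_+t=\ln\max\{1,t\}$. The closed unit ball is $\mathbb B$. Constants in $O(\cdot)$ are absolute unless stated otherwise. By Moreau's identity, a resolvent of $M$ costs one resolvent of each operator in (1.1).

**Definition 1.** *The gap of $\hat w\in\mathcal H\oplus\mathcal G$ over a set $Z$ is*

$$\operatorname{Gap}_Z(\hat w)=\sup\{\langle t,\hat w-z\rangle:\ z\in Z,\ t\in Tz\}.$$

We shall often rescale the problem. For $\tau,\delta_1,\delta_2>0$ and $\Delta=\operatorname{diag}(\delta_1I,\delta_2I)$, put

$$T'(w)=(\tau\delta_1\delta_2)^{-1}\Delta T(\Delta w),\qquad Z'=\Delta^{-1}Z. \tag{2.1}$$

Then $T'$ has the form (1.2) with coupling $L/\tau$. Gaps for $T$ equal $\tau\delta_1\delta_2$ times the corresponding gaps for $T'$.

Log-concavity of probability measures is preserved by products, linear images, weak limits and conditioning on convex sets [19]. We use the following form of Grünbaum's inequality.

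**Lemma 1** ([20, Section 5])**.** *If a real random variable $\eta$ has a log-concave density, then $1/e\le\mathbb P(\eta\le\mathbb E\eta)\le1-1/e$.*

**Lemma 2.** *Let $Y$ be a symmetric log-concave random vector in $\mathbb R^N$ with covariance $\Gamma$. For every $\kappa>0$,*

$$\mathbb P(\|Y\|_\infty\le\kappa)\ge\Big(\frac6{\pi e}\Big)^{N/2}\det\big(I+3\Gamma/\kappa^2\big)^{-1/2}.$$

*Proof.* Add to $Y$ an independent vector uniform on $[-\kappa,\kappa]^N$. The sum has density $\psi(y)=(2\kappa)^{-N}\mathbb P(\|Y-y\|_\infty\le\kappa)$ and covariance $\Gamma+\kappa^2I/3$. Since $\psi$ is even and log-concave, it is largest at $0$. Hence its entropy is at least $-\ln\psi(0)$. The Gaussian distribution maximizes entropy for a given covariance, so

$$-\ln\psi(0)\le\tfrac12\ln\det\big(2\pi e(\Gamma+\kappa^2I/3)\big).$$

Rearranging proves the claim. □

Next, assign a weight $a_i\ge1$ to every coordinate of $\mathcal H\oplus\mathcal G$, with $a_i=1$ for all but finitely many $i$. Let $\xi_i=a_i\zeta_i$, where the $\zeta_i$ are independent with the logistic density

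$$\pi_0(t)=\frac1{4\cosh^2(t/2)}.$$

This density is even and log-concave, with variance $\pi^2/3$. For each $d\in\mathcal H\oplus\mathcal G$, the series $\langle d,\xi\rangle=\sum_id_i\xi_i$ converges almost surely and in mean square. It has a density if $d\ne0$, and finitely many such series form a symmetric log-concave vector. Put

$$\omega(t)=\min\{t^2,|t|\}.$$

**Lemma 3.** *Let $Y(y)=(\langle b^k,y\rangle)_{k=1}^N$, where $b^k\in\mathcal H\oplus\mathcal G$. For all $z\in\mathcal H\oplus\mathcal G$ and $\kappa>0$,*

$$\mathbb P(\|Y(\xi-z)\|_\infty\le\kappa)\ge\exp\Big(-\sum_i\omega(z_i/a_i)\Big)\,\mathbb P(\|Y(\xi)\|_\infty\le\kappa).$$

*Proof.* First let $z$ have finite support, and let $\mathcal C$ be the event $\|Y(\xi)\|_\infty\le\kappa$. A change of variables shows that the left side equals

$$\mathbb E\Big[\mathbf 1_{\mathcal C}\prod_i\frac{\pi_0(\zeta_i+z_i/a_i)}{\pi_0(\zeta_i)}\Big].$$

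By symmetry, this is unchanged when $z$ is replaced by $-z$. Average the two expressions and apply the arithmetic-geometric mean inequality. The claim follows from

$$\frac{\sqrt{\pi_0(y+t)\pi_0(y-t)}}{\pi_0(y)}=\frac{\cosh^2(y/2)}{\cosh^2(y/2)+\sinh^2(t/2)}\ge\frac1{\cosh^2(t/2)}\ge e^{-\omega(t)}.$$

For general $z$, apply this to its finite truncations and use the reverse Fatou lemma, noting that the cube is closed. □

The last lemma shows that a solid convex set is small in terms of $\omega$ outside one fixed set of coordinates.

**Lemma 4.** *Let $X$ be nonempty, convex and solid, with $\sigma_n(X)\le\sqrt n$. There is a set $J$ of at most $2n$ coordinates such that*

$$\sum_{i\notin J}\omega(x_i)\le7n(1+\ln n)\qquad\text{for all }x\in X.$$

*Proof.* Put $m=2n+1$. No vector of $X$ has $m$ coordinates equal to $1$, since its $n$-term error would exceed $\sqrt n$.

Call a set $F$ of coordinates *heavy* if $1\le|F|\le m$ and $(2m/|F|)\mathbf 1_F\in X$. Suppose that a disjoint family of heavy sets has total size at least $m$. Then a subfamily has total size in $[m,2m)$. Combining its vectors with weights $|F|/(2m)$, and giving the remaining weight to $0$, puts the indicator of its union in $X$. This is impossible. Hence the union $J$ of a maximal disjoint family has at most $2n$ elements.

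Let $x\in X$, and let $y_1\ge y_2\ge\cdots$ be the moduli of its coordinates outside $J$. For $j\le n$ we have $y_j<2m/j$, since otherwise the $j$ largest would form a further heavy set. Also $\sum_{j>n}y_j^2\le n$. Therefore

$$\sum_j\omega(y_j)\le2m(1+\ln n)+n\le7n(1+\ln n).\qquad\square$$

## 3. Method

We now describe the information available to a method, and then our algorithm.

**Assumption 1.** *The sets $X\subset\mathcal H$ and $U\subset\mathcal G$ are closed, convex and solid. The radii $D_1=\sup_{x\in X}\|x\|$ and $D_2=\sup_{u\in U}\|u\|$ are positive and finite. Moreover, $s_j(L)\le s_j$ for all $j$, where $(s_j)$ is nonincreasing, $s_1>0$, and $s_j=0$ for $j>\min\{\dim\mathcal H,\dim\mathcal G\}$.*

A method knows $X$, $U$ and $(s_j)$. It accesses $M$ through resolvents with arbitrary positive parameters, and $L$ through applications of $S$.

For an event $\mathcal E$ of positive probability, the functional $d\mapsto\mathbb E[\langle d,\xi\rangle\mid\mathcal E]$ is bounded and linear. We write $\mathbb E[\xi\mid\mathcal E]$ for the vector representing it.

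**Algorithm 1.** *Step 0. Choose an integer $N\ge1$, a nonempty bounded convex set $Z$ and weights $(a_i)$. Let $\mathcal E_0$ be the sure event, and set $k:=1$.*

*Step 1. Put $w^k=\mathbb E[\xi\mid\mathcal E_{k-1}]$ and compute*

$$(I+M)(\bar w^k)\ni w^k-Sw^k,\qquad h^k=w^k-\bar w^k,\qquad d^k=(I-S)h^k. \tag{3.1}$$

*If $h^k=0$, return $\bar w^k$.*

*Step 2. Put $\mathcal E_k=\mathcal E_{k-1}\cap\{\langle d^k,\xi-w^k\rangle\le0\}$. If $k<N$, increase $k$ by one and go to Step 1.*

*Step 3. Choose $\lambda$ in the unit simplex of $\mathbb R^N$ to minimize $\sup_{z\in Z}\varphi(z)$, where*

$$\varphi(z)=\sum_k\lambda_k\langle d^k,\bar w^k-z\rangle. \tag{3.2}$$

*Return $\hat w=\sum_k\lambda_k\bar w^k$.*

The algorithm is deterministic, since $\xi$ only serves to define integrals. Each iteration takes at most two rounds. By (3.1) and the skewness of $S$,

$$d^k\in T\bar w^k,\qquad\langle d^k,h^k\rangle=\|h^k\|^2. \tag{3.3}$$

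No bound on $\|L\|$ is needed for (3.3). If $h^k=0$, the output is a zero of $T$, and we take $\lambda$ to be the unit mass at $k$. Otherwise $d^k\ne0$, and Lemma 1 gives

$$1/e\le\mathbb P(\mathcal E_k\mid\mathcal E_{k-1})\le1-1/e. \tag{3.4}$$

In particular, all the conditional means exist.

## 4. Rate of convergence

The analysis rests on one quantity, which measures the cost of locating a point $z$:

$$\Omega(z)=\sum_i\omega(z_i/a_i)+\sum_i\ln a_i+2\sum_j\ln_+s_j(L).$$

**Lemma 5.** *Let $h^1,\dots,h^N$ be any nonzero vectors, put $d^k=(I-S)h^k$, and define $w^k$ and $\mathcal E_k$ as in Algorithm 1. If $\Omega(z)\le N/4$, then*

$$\langle d^k,w^k-z\rangle<20\|h^k\|\qquad\text{for some }k\le N.$$

*Proof.* Suppose not, and put $Y_k(y)=\langle d^k,y\rangle/\|h^k\|$. Then the event $\|Y(\xi-z)\|_\infty\le20$ is contained in $\mathcal E_N$. By (3.4) and Lemmas 2 and 3,

$$(1-1/e)^N\ge\exp\Big(-\sum_i\omega(z_i/a_i)\Big)\Big(\frac6{\pi e}\Big)^{N/2}\det(I+3\Gamma/400)^{-1/2}, \tag{4.1}$$

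where $\Gamma$ is the covariance of $Y(\xi)$.

For a linear map $V$ defined on $\mathbb R^N$, write $v(V)=\det(I+V^*V)^{1/2}$. This is the volume of the image of the unit cube under $y\mapsto(y,Vy)$. For a bounded operator $P$, the map $I\oplus P$ expands $N$-dimensional volumes by at most $\prod_j\max\{1,s_j(P)\}$. Consequently,

$$\ln v(PV)\le\ln v(V)+\sum_j\ln_+s_j(P). \tag{4.2}$$

Let $V$ have the columns $(\sqrt2\pi/20)\,h^k/\|h^k\|$, and put $P=(I-S)/\sqrt2$. Then

$$\det(I+3\Gamma/400)^{1/2}=v\big(\operatorname{diag}(a_i)PV\big).$$

Since $\|Py\|^2=(\|y\|^2+\|Sy\|^2)/2$, we have $s_j(P)\le\max\{1,s_j(S)\}$. The singular values of $S$ are those of $L$, each repeated twice. Finally, $\ln v(V)\le\frac12\operatorname{tr}V^*V=\pi^2N/400$.

Applying (4.2) twice in (4.1) now gives

$$\Omega(z)\ge N\Big(-\ln(1-1/e)-\frac12\ln\frac{\pi e}6-\frac{\pi^2}{400}\Big)>0.257N,$$

a contradiction. □

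**Theorem 1.** *If $\Omega\le N/4$ on $Z$, then Algorithm 1 yields*

$$\operatorname{Gap}_Z(\hat w)\le\sup_{z\in Z}\varphi(z)\le100.$$

*Suppose in addition that $M_1=\partial f$ and $M_2=\partial g^*$ for proper closed convex $f,g$, and that $Z=X\times U$ with $\operatorname{dom}g^*\subset U$. Then $\Phi=f+g\circ L$ satisfies*

$$\Phi(\hat x)\le\Phi(x)+\sup_Z\varphi\qquad\text{for every }x\in X. \tag{4.3}$$

*Proof.* If the algorithm stops early, then $\varphi=0$. Otherwise, Lemma 5 and (3.3) give, for each $z\in Z$, an index $k$ with

$$\langle d^k,\bar w^k-z\rangle<20\|h^k\|-\|h^k\|^2\le100.$$

Thus the convex set $\{(\langle d^k,\bar w^k-z\rangle)_k:z\in Z\}$ misses $(100,\infty)^N$. Separating these sets gives a point $\lambda$ of the simplex with $\varphi\le100$ on $Z$. For $t\in Tz$, monotonicity gives $\langle t,\hat w-z\rangle\le\varphi(z)$.

For the last statement, put $\mathcal L(x,u)=f(x)+\langle Lx,u\rangle-g^*(u)$. The subgradient inequalities give

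$$\mathcal L(\bar x^k,u)-\mathcal L(x,\bar u^k)\le\langle d^k,\bar w^k-(x,u)\rangle.$$

Average with the weights $\lambda_k$ and apply Jensen's inequality. Then use $\mathcal L(x,\hat u)\le\Phi(x)$ and take the supremum over $u\in\operatorname{dom}g^*$. □

**Theorem 2.** *Let Assumption 1 hold. Let $n\ge1$ and $\tau,\rho_1,\rho_2>0$ satisfy*

$$s_{n+1}\le\tau,\qquad\sigma_n(X)\le\rho_1,\qquad\sigma_n(U)\le\rho_2. \tag{4.4}$$

*Put $\Lambda=\ln(2+n+s_1/\tau+D_1/\rho_1+D_2/\rho_2)$. After rescaling and with suitable weights, $O(n\Lambda)$ iterations of Algorithm 1 give*

$$\operatorname{Gap}_{X\times U}(\hat w)\le\frac{100\,\tau\rho_1\rho_2}{n}.$$

*Consequently, the upper bound in (1.4) holds.*

*Proof.* Apply (2.1) with $\delta_i=\rho_i/\sqrt n$. Both rescaled sets satisfy the hypothesis of Lemma 4. Let $J_1,J_2$ be the resulting sets of coordinates. Put $a_i=\max\{1,\sqrt nD_l/\rho_l\}$ for $i\in J_l$, $l=1,2$, and $a_i=1$ elsewhere.

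For $z$ in the rescaled product, the coordinates in $J_1\cup J_2$ contribute at most $2$ to $\sum_i\omega(z_i/a_i)$. The others contribute at most $14n(1+\ln n)$. Moreover, $\sum_i\ln a_i\le6n\Lambda$, and at most $n$ singular values of $L/\tau$ exceed $1$. Hence

$$\Omega(z)\le2+14n(1+\ln n)+8n\Lambda=O(n\Lambda). \tag{4.5}$$

Theorem 1 gives the gap $100\tau\delta_1\delta_2$.

To obtain (1.4), take $n=100\,n(\varepsilon)$. The sequence $nE_n$ is nonincreasing, so $nE_n\le n(\varepsilon)\varepsilon$. By continuity, we can choose $\tau\le s_1$, $\rho_1\le D_1$ and $\rho_2\le D_2$ satisfying (4.4) and

$$\tau\rho_1\rho_2=\min\{n(\varepsilon)\varepsilon,\ s_1D_1D_2\}.$$

The gap is then at most $\varepsilon$. Each of the numbers $n(\varepsilon)$, $s_1/\tau$, $D_1/\rho_1$ and $D_2/\rho_2$ is at most $1+s_1D_1D_2/\varepsilon$. This gives the required bound on $\Lambda$. □

For power laws, the weights and the logarithm are unnecessary.

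**Corollary 1.** *Let $X$ and $U$ be the $\ell_{p_1}$ and $\ell_{p_2}$ balls of radii $D_1$ and $D_2$, where $p_1,p_2\in[1,2]$. Suppose that $s_j(L)\le sj^{-\beta}$, with $s>0$ and $\beta\ge0$. For every $n\ge1$, after rescaling, $\lceil8(1+\beta)n\rceil$ iterations give*

$$\operatorname{Gap}_{X\times U}(\hat w)\le\sup_{X\times U}\varphi\le100\,sD_1D_2\,n^{-\beta-1/p_1-1/p_2}. \tag{4.6}$$

*Proof.* Take unit weights, $\delta_i=D_in^{-1/p_i}$ and $\tau=sn^{-\beta}$. Since $\omega(t)\le|t|^p$ for $p\in[1,2]$, on the rescaled product we have

$$\Omega\le2n+2\beta\sum_{j\le n}\ln(n/j)\le2(1+\beta)n.$$

Apply Theorem 1. □

**Remark 1.** Exact centers are not essential. The contradiction in Lemma 5 persists if the upper bound in (3.4) is relaxed to $0.6365$. In finite dimensions, approximate centers can be obtained by log-concave sampling [20, 21], without calling $L$ or a resolvent. Our bounds do not count this auxiliary work.

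## 5. A variant of Algorithm 1 with small residuals

In this section, we compute a point together with a small element of $T$ at that point. Each component of the residual depends on the compressibility of only one of the two sets.

Assume that $T$ has a zero $w^*\in X\times U$. We work in the rescaled variables and with the weights from the proof of Theorem 2. Put

$$Z=(X\times U)+\sqrt n\,\mathbb B,\qquad\chi=1+s_1/\tau.$$

The set $Z$ is closed and convex. Since $\omega(t+t')\le2\omega(t)+2t'^2$, estimate (4.5) gives $\Omega=O(n\Lambda)$ on $Z$.

**Algorithm 2.** *Step 1. Run Steps 0–2 of Algorithm 1 with $N\ge4\sup_Z\Omega$, $N=O(n\Lambda)$, making one change. Whenever $\operatorname{dist}(w^k,Z)\ge20$, skip (3.1) and put $d^k=w^k-P_Zw^k$. Choose $\lambda$ in the simplex on the remaining indices to minimize*

$$\sup_Z\varphi+\tfrac12\sum_k\lambda_k\|h^k\|^2. \tag{5.1}$$

*Put $c=\sum_k\lambda_k\bar w^k$ and $T_cw=Tw+(w-c)/n$. If an exact zero is met in this step, return it with residual $0$.*

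*Step 2. Set $y:=c$ and $\varrho:=250\sqrt n$. While $\varrho>1/(\chi^2\sqrt n)$, apply Algorithm 1 to $T_c$ on $y+\varrho\mathbb B$, replace $y$ by the output, and halve $\varrho$. In each run, move the origin to $y$, use the scaling (2.1) with parameters $(1,\varrho/(20\sqrt n),\varrho/(20\sqrt n))$, take unit weights, and perform $\lceil4n(400+2\Lambda)\rceil$ iterations.*

*Step 3. Perform (3.1) for $T_c$ at $y$, obtaining $\bar w,h,d$. Return $\bar w$ and $t=d-(\bar w-c)/n$.*

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that $T$ has a zero in $X\times U$. Algorithm 2 uses $O(n\Lambda^2)$ rounds. In the original variables, it returns $\bar w$ and $(t_1,t_2)\in T\bar w$ with*

$$\|t_1\|\le\frac{253\,\tau\rho_2}{n},\qquad\|t_2\|\le\frac{253\,\tau\rho_1}{n}.$$

*Proof.* At a skipped index, define $h^k=(I-S)^{-1}d^k$ for the analysis only. Then $\|h^k\|\le\|d^k\|$, so for $z\in Z$,

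$$\langle d^k,w^k-z\rangle\ge\|d^k\|^2\ge20\|h^k\|.$$

The index supplied by Lemma 5 is therefore not skipped. At that index,

$$\langle d^k,\bar w^k-z\rangle+\tfrac12\|h^k\|^2<20\|h^k\|-\tfrac12\|h^k\|^2\le200.$$

The separation argument of Theorem 1 shows that (5.1) is at most $200$.

Monotonicity gives $\varphi(w^*)\ge0$. It follows that $\|\sum_k\lambda_kh^k\|\le20$, and hence $\operatorname{dist}(c,Z)\le40$. As $w^*+\sqrt n\,\mathbb B\subset Z$, the affine function $\varphi$ has gradient of norm at most $200/\sqrt n$. Thus $\varphi(c)\le8200$.

Let $p$ be the zero of $T_c$, so that $(c-p)/n\in Tp$. As in the Brøndsted–Rockafellar argument for enlargements [22], monotonicity gives

$$\|c-p\|^2/n\le\varphi(p)\le8200+200\|c-p\|/\sqrt n.$$

Therefore $\|c-p\|\le250\sqrt n$.

We claim that $\|y-p\|\le\varrho$ throughout Step 2. On each rescaled ball, $\Omega\le400n+2n\Lambda$, so Theorem 1 applies. Since $T_c$ is $1/n$-strongly monotone, the output $y'$ and the certificate $\varphi$ of that run satisfy

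$$\frac{\|y'-p\|^2}n\le\varphi(p)\le100\cdot\frac{\varrho^2}{400n}.$$

This proves the claim. There are $O(\Lambda)$ runs, each of $O(n\Lambda)$ iterations.

In Step 3, the inequality $\langle d,\bar w-p\rangle\ge0$ and (3.3) give

$$\|h\|^2\le\langle d,y-p\rangle\le\chi\varrho\|h\|.$$

Hence $\|h\|\le\chi\varrho\le n^{-1/2}$ and $\|d\|\le\chi^2\varrho\le n^{-1/2}$. It follows that $\|\bar w-c\|\le252\sqrt n$ and $\|t\|\le253/\sqrt n$. Also $t\in T\bar w$. Undoing (2.1) multiplies the two components of $t$ by $\tau\delta_2$ and $\tau\delta_1$, respectively. □

## 6. Lower bounds

We now show that the preceding estimates cannot be improved beyond their logarithms. We use the chain construction of [5, 6]. To keep its solution inside the prescribed set, we stop moving a coordinate once it becomes large, an idea from discrepancy theory [23].

**Lemma 6.** *Let $X$ be solid, with $\sigma_n(X)>\delta\sqrt n>0$. There are $m=\lceil n/2\rceil$ orthonormal vectors $p_1,\dots,p_m$ such that $\sum_it_ip_i\in X$ whenever $\max_i|t_i|\le\delta$.*

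*Proof.* Choose $x\in X$ whose $n$-term error exceeds $\delta\sqrt n$. By solidity, it suffices to find $m$ disjoint blocks of coordinates on each of which $x$ has norm at least $\delta$. The normalized restrictions then serve as the $p_i$.

If $x$ has $n$ coordinates of modulus at least $\delta$, take singletons. Otherwise, the coordinates beyond the $n$ largest have squares below $\delta^2$ and total square above $n\delta^2$. Group them greedily into blocks with squared norms in $[\delta^2,2\delta^2)$. After $l\le(n-1)/2$ blocks, more than $\delta^2$ remains, so at least $m$ blocks are formed. □

**Theorem 4.** *Fix $X$, $U$ and $(s_j)$ as in Assumption 1. Consider a deterministic method that applies $S$ at most $N$ times, and put $n=6N+3$. Write $\hat w$ for its output and $T\hat w=(t_1,t_2)$. Over the admissible problems in which $M$ is constant and $T$ has a zero in $X\times U$, we have*

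$$\sup\operatorname{Gap}_{X\times U}(\hat w)\ge\frac{E_n}8,\qquad\sup\|t_2\|\ge\frac{s_{n+1}\sigma_n(X)}{4n},\qquad\sup\|t_1\|\ge\frac{s_{n+1}\sigma_n(U)}{4n}.$$

*This holds even if the method is given $M$ in advance. Consequently, the lower bound in (1.4) holds.*

*Proof.* For the first estimate, we may assume $E_n>0$. Put $s=s_{n+1}$, and take positive $\delta_1<\sigma_n(X)/\sqrt n$ and $\delta_2<\sigma_n(U)/\sqrt n$. Lemma 6 supplies an orthonormal frame of $3N+2$ vectors in each space.

We shall choose orthonormal vectors $g_1,\dots,g_{N+1}$ in the span of the first frame and $v_1,\dots,v_{N+1}$ in the span of the second. With $v_{N+2}=0$, the problem will be

$$L=\frac s2\sum_{j=1}^{N+1}\langle g_j,\cdot\rangle(v_j-v_{j+1}),\qquad M_1\equiv0,\qquad M_2\equiv b:=\frac{s\delta_1}4v_1. \tag{6.1}$$

Since $\|L\|\le s$ and $\operatorname{rank}L\le N+1$, it satisfies Assumption 1.

Choose $v_1$ at the outset. When the method asks for $S(x^k,u^k)$, choose a unit vector $g_k$ that

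- is orthogonal to $x^1,\dots,x^k$ and $g_1,\dots,g_{k-1}$;
- vanishes on each frame coordinate where $\sum_{j<k}g_j$ has modulus at least $1$.

That sum has squared norm $k-1$. Thus there are at most $3k-2$ linear conditions, and the choice is possible. Likewise, choose $v_{k+1}$ orthogonal to $u^1,\dots,u^k$ and $v_1,\dots,v_k$, and vanishing on each frame coordinate where $\sum_{j\le k}v_j$ has modulus at least $1$. This imposes at most $3k$ conditions.

All later vectors are orthogonal to the current query. Therefore the answers

$$Lx^k=\frac s2\sum_{j<k}\langle g_j,x^k\rangle(v_j-v_{j+1}),\qquad L^*u^k=\frac s2\sum_{j\le k}\langle v_j-v_{j+1},u^k\rangle g_j$$

use only vectors already chosen, and they agree with (6.1). We may assume that exactly $N$ queries are made. Choose $g_{N+1}$ by the same rule, with $x^{N+1}$ equal to the output $\hat x$.

Put $g=\sum_jg_j$ and $v=\sum_jv_j$. A frame coordinate changes only while its modulus is below $1$, and then by at most $1$. Hence all frame coordinates of $g$ and $v$ lie in $[-2,2]$, and

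$$x^\circ=\delta_1g/2\in X,\qquad u^\circ=-\delta_2v/2\in U.$$

Telescoping gives $Lx^\circ=b$, so $(x^\circ,0)$ is a zero of $T$ in $X\times U$. Also $L^*v=(s/2)g_{N+1}$ is orthogonal to $\hat x$, whence

$$\langle v,b-L\hat x\rangle=s\delta_1/4. \tag{6.2}$$

Testing the gap at $(x^\circ,u^\circ)$ yields

$$\operatorname{Gap}_{X\times U}(\hat w)\ge\langle u^\circ,L\hat x-b\rangle=s\delta_1\delta_2/8.$$

Let $\delta_1$ and $\delta_2$ tend to their upper limits.

For the second estimate, assume $s\,\sigma_n(X)>0$. Then $\dim\mathcal G>n$, and the construction works with any frame of $3N+2$ vectors in $\mathcal G$. By (6.2),

$$\|t_2\|=\|b-L\hat x\|\ge\frac{s\delta_1}{4\sqrt{N+1}}\ge\frac{s\delta_1}{4\sqrt n}.$$

The third estimate follows by exchanging the two spaces and replacing $L$ by $-L^*$.

Finally, a guaranteed gap of $\varepsilon$ forces $E_{6N+3}\le8\varepsilon$. Since $nE_n$ is nonincreasing, $E_{48N+24}\le\varepsilon$. Thus $n(\varepsilon)\le48N+24$. □

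**Remark 2.** In dimension at least $2n$, the unit $\ell_p$ ball contains a vector with $2n$ coordinates equal to $(2n)^{-1/p}$. Its $n$-term error is $\sqrt n\,(2n)^{-1/p}$. Hence (4.6) is optimal in large dimensions, up to a factor depending only on $\beta$. This proves the table in Section 1.

## 7. Application to rare feature selection

We return to the two test problems of [1, Section 7], which are based on [2, 3]. Let $W$ be an $m_1\times m_2$ matrix of nonnegative feature counts, and let $y\in\mathbb R^{m_1}$ be the response. The features are the leaves of a rooted tree with $K$ levels. For each node, the corresponding column of $H$ is the indicator of the leaves below it.

Write $x=(\beta_0,\gamma)$, and let $\gamma_-$ be $\gamma$ without its root coordinate. For $\lambda\ge0$ and $\mu\in[0,1]$, put

$$P(x)=\lambda\mu\|\gamma_-\|_1+\lambda(1-\mu)\|H\gamma\|_1.$$

The two objectives are

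$$\Phi_1(x)=\frac{\|\beta_0\mathbf 1+WH\gamma-y\|_1}{m_1}+P(x),\qquad\Phi_2(x)=\frac{\|\beta_0\mathbf 1+WH\gamma-y\|^2}{2m_1}+P(x).$$

Define

$$F_1=\big(1+K\|W\mathbf 1\|^2/m_1\big)^{1/2},\qquad F_2=\lambda(1-\mu)\,m_2\sqrt K.$$

The design matrix enters these constants only through the mean square of the total count per sample.

**Theorem 5.** *Suppose that the objective has a minimizer $x^*$ with $\|x^*\|_1\le D$, where $D>0$ is known. An $\varepsilon$-minimizer of $\Phi_1$ can be found in*

$$O\Big(1+\sqrt{(F_1+F_2)D/\varepsilon}\Big)$$

*rounds. An $\varepsilon$-minimizer of $\Phi_2$ can be found in*

$$O\Big(\sqrt{F_1D}\,\varepsilon^{-1/4}+\sqrt{F_2D/\varepsilon}+\ln\big(2+\Phi_2(0)/\varepsilon\big)\Big)$$

*rounds.*

*Proof.* Put

$$R=m_1^{-1/2}(\mathbf 1,WH),\qquad Q=\lambda(1-\mu)\sqrt{m_2}\,(0,H),\qquad r=m_1^{-1/2}y.$$

Nodes on one level have disjoint sets of leaves. Their columns in $WH$ are therefore nonnegative vectors whose sum is at most $W\mathbf 1$ coordinatewise. So their squared norms sum to at most $\|W\mathbf 1\|^2$. Summing over levels gives $\|WH\|_F^2\le K\|W\mathbf 1\|^2$, and likewise $\|H\|_F^2\le Km_2$. Thus $\|R\|_F\le F_1$ and $\|Q\|_F\le F_2$.

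We can write

$$\Phi_1(x)=\lambda\mu\|\gamma_-\|_1+m_1^{-1/2}\|Rx-r\|_1+m_2^{-1/2}\|Qx\|_1.$$

The two outer functions are $1$-Lipschitz, so the dual domain lies in $\sqrt2\,\mathbb B$. The coupling $Lx=(Rx,Qx)$ satisfies $s_j(L)\le(F_1+F_2)j^{-1/2}$. Apply Corollary 1 with $p_1=1$, $p_2=2$ and $\beta=1/2$, together with (4.3). After $12n$ iterations,

$$\Phi_1(\hat x)-\Phi_1(x^*)\le100\sqrt2\,(F_1+F_2)D/n^2. \tag{7.1}$$

This proves the first claim.

For $\Phi_2$ we use restarts. Optimality of $x^*$ gives

$$\Phi_2(x)-\Phi_2(x^*)\ge\tfrac12\|R(x-x^*)\|^2. \tag{7.2}$$

Suppose that $x^0$ has error at most $t^2/2$, and put $u^0=Rx^0-r$. Let $\Psi$ be $\Phi_2$ with its loss replaced by

$$\max_{\|u-u^0\|\le2t}\big\{\langle u,Rx-r\rangle-\tfrac12\|u\|^2\big\}.$$

By (7.2), $\|R(x^0-x^*)\|\le t$. Hence $\Psi=\Phi_2$ wherever $\|R(x-x^*)\|\le t$.

Substitute $u=u^0+2tu'$ and move $\langle R^*u^0,x\rangle$ into the primal term. The coupling becomes $x\mapsto(2tRx,Qx)$, the dual domain again lies in $\sqrt2\,\mathbb B$, and all resolvents remain explicit. As in (7.1),

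$$O\Big(1+t^{-1}\sqrt{(tF_1+F_2)D}\Big)$$

rounds give $\hat x$ with $\Psi(\hat x)\le\Phi_2(x^*)+t^2/8$.

If $\|R(\hat x-x^*)\|>t$, some point $x'$ between $x^*$ and $\hat x$ has $\|R(x'-x^*)\|=t$. Convexity bounds $\Psi(x')-\Phi_2(x^*)$ by $t^2/8$, contradicting (7.2). Therefore $\Psi(\hat x)=\Phi_2(\hat x)$, and we may restart with $t/2$.

Begin with $x^0=0$ and $t=\|r\|$, and stop when $t^2/2\le\varepsilon$. Summing the resulting geometric series proves the second claim. □

For $\Phi_1$, the exponent of $1/\varepsilon$ is $1$ in the standard primal-dual estimate [4] and $2/3$ in estimates of the type proved in [9, 10]. Theorem 5 lowers it to $1/2$ by using the tree and the $\ell_1$ bound together.

## 8. Conclusions

For solid convex primal and dual sets, we have determined the deterministic oracle complexity of reducing the gap of (1.1), up to one logarithmic factor. It is governed by the product of the best rank-$n$ approximation error of the coupling and the best $n$-term approximation errors of the two sets. The same quantities govern the residuals, and they give faster rates for both feature selection problems of [1].

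Several questions remain. We do not know the corresponding formula for convex sets that are not solid, or whether randomization can beat Theorem 4. It would also be useful to attain these rates with a correction step as cheap as the one in [1].

## References

1. Y. Dong, Y. Li, A new operator splitting method with application to feature selection, *AIMS Math.*, **10** (2025), 10740–10763.
2. X. Yan, J. Bien, Rare feature selection in high dimensions, *J. Am. Stat. Assoc.*, **116** (2021), 887–900.
3. P. Johnstone, J. Eckstein, Single-forward-step projective splitting: Exploiting cocoercivity, *Comput. Optim. Appl.*, **78** (2021), 125–166.
4. A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.*, **40** (2011), 120–145.
5. A. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
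6. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.*, **185** (2021), 1–35.
7. J. Park, E. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, 2022.
8. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv:2312.03218.
9. I. Karmarkar, L. O'Carroll, A. Sidford, Solving zero-sum games with fewer matrix-vector products, arXiv:2509.04426.
10. I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.
11. C. Guzmán, Open problem: The oracle complexity of smooth convex optimization in nonstandard settings, *Proc. COLT*, 2015.
12. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, preprint, 2026 (cited from memory).
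13. J. Eckstein, B. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, *Math. Program.*, **111** (2008), 173–199.
14. L. Briceño-Arias, P. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, *SIAM J. Optim.*, **21** (2011), 1230–1250.
15. A. Levin, On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.*, **6** (1965), 286–290.
16. D. Newman, Location of the maximum on unimodal surfaces, *J. ACM*, **12** (1965), 395–398.
17. A. Nemirovski, S. Onn, U. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.
18. A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.
19. C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, **12** (1974), 239–252.
20. L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Struct. Algor.*, **30** (2007), 307–358.
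21. D. Bertsimas, S. Vempala, Solving convex programs by random walks, *J. ACM*, **51** (2004), 540–556.
22. R. Burachik, B. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Anal.*, **7** (1999), 117–132.
23. S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.*, **44** (2015), 1573–1582.
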